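# A Short Proof of the Quantum Speedup for Gibbs Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Havlicek, Nannicini, Temme and Wocjan (*Quantum* 6, 2022) showed that a ratio $Q$ of partition functions on a state space $\Omega$ can be estimated to relative error $\varepsilon$ with $\tilde O(\ln|\Omega|/\varepsilon)$ reflections about coherent Gibbs states. We derive this theorem, with fewer logarithmic factors, from two elementary lemmas and one call to standard amplitude estimation. One pass through a fixed geometric cooling schedule produces a number $Y$ with $\Pr[Y\le m]\approx Qe^m$ whenever the right side is at most $0.9$. We sample $Y$ once to choose $m$, estimate this probability, and divide by $e^m$. The proof needs no adaptive schedule, no quantum mean estimation and no state restoration.

## 1 Introduction

Many counting problems, and many questions in statistical physics, ask for the value of a partition function. Simulated annealing computes it as a product of ratios along a sequence of temperatures. The quantum versions of this method [21, 16, 9, 2, 5] estimate the ratios one at a time. Their errors accumulate, so the faster ones first search for a short sequence of temperatures. They also have to recover or prepare again the quantum states that each estimate disturbs.

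We avoid these steps by writing the whole product as a single measurement probability of constant size.

### 1.1 Estimating partition functions

Let $\Omega$ be finite, $n\ge1$ and $H:\Omega\to[0,n]$. The partition function, Gibbs distribution and *qsample* at inverse temperature $\beta$ are

$$
Z(\beta)=\sum_{x\in\Omega}e^{-\beta H(x)},\qquad \mu_\beta(x)=\frac{e^{-\beta H(x)}}{Z(\beta)},\qquad |\mu_\beta\rangle=\sum_{x\in\Omega}\sqrt{\mu_\beta(x)}\,|x\rangle .
$$

Given $0\le\beta_{\min}<\beta_{\max}<\infty$, the task is to estimate $Q=Z(\beta_{\max})/Z(\beta_{\min})$. As in [2], an algorithm can evaluate $H$ coherently and apply controlled reflections $R_\beta=2|\mu_\beta\rangle\langle\mu_\beta|-I$, and we count the reflections. We need qsamples only at $\beta_{\min}$. For $\beta_{\min}=0$ these are uniform superpositions.

Throughout, $q\ge1$ is a known number with $Q\ge e^{-q}$, and

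$$
b=\beta_{\max}-\beta_{\min},\qquad L=1+\ln(1+nb/q).
$$

The standing conventions of [2] are that $H$ takes the value zero, $q=\ln|\Omega|$, $\ln n\ge1$ and $\beta_{\max}\le q$. They give $Q\ge e^{-q}$ and $L=O(\ln n)$. Appendix A treats larger or infinite $\beta_{\max}$, and the case where no bound $q$ is known.

### 1.2 Results

#### 1.2.1 Quantum contribution

Theorem 3.3 estimates $Q$ to relative error $\varepsilon$, with probability at least $4/5$, from two qsamples and

$$
O\big(qL\,\varepsilon^{-1}\ln(2/\varepsilon)\big)
$$

reflections. This proves the main theorem of Arunachalam et al. [2, Theorem 3.6], which states the bound $\tilde O(q/\varepsilon)$. It also improves the explicit bound obtained in their proof,

$$
O\Big(q\ln n\cdot\varepsilon^{-1}\ln^2(q\ln n/\varepsilon)+q\ln n\,(\ln q+\ln n)^2\Big).
$$

(Their Table 1 omits the squared logarithms and refers to the theorem for the precise cost.) Their bound on quantum walk steps follows as Corollary 3.4.

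#### 1.2.2 A technical tool

Cooling a qsample multiplies its norm by the square root of the ratio we want:

$$
e^{-dH/2}|\mu_\beta\rangle=\sqrt{Z(\beta+d)/Z(\beta)}\;|\mu_{\beta+d}\rangle .
$$

To apply $e^{-dH/2}$ unitarily, we attach a *pointer* register with wave function proportional to $e^{y/2}$ and translate it by $dH(x)$. This wave function must be cut off on the right to be normalizable, and the translation acts as $e^{-dH/2}$ only to the left of the moving cutoff.

After each small translation we project onto the next qsample. The cutoff then moves by a sum of independent random variables (Lemma 3.1). On a geometric schedule, this sum is very unlikely to fall much below $\ln(1/Q)$ (Lemma 2.1).

#### 1.2.3 Comparison to prior works

| Algorithm | Type | Samples or reflections | Schedule |
|---|---|---|---|
| Štefankovič, Vempala and Vigoda [19] | Classical | $\tilde O(q/\varepsilon^2)$ | Adaptive |
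| Kolmogorov [14], after Huber [11] | Classical | $O(q\ln n/\varepsilon^2)$ | Adaptive |
| Guo et al. [7] | Classical | $O(q\ln n/\varepsilon^2)$ | Fixed |
| Wocjan et al. [21] | Quantum | $\tilde O(q^2/\varepsilon)$ | Fixed |
| Harrow and Wei [9]; Arunachalam et al. [2] | Quantum | $\tilde O(q/\varepsilon)$ | Adaptive |
| Cornelissen and Hamoudi [5] | Quantum | $\tilde O(q^{3/4}/\varepsilon)$ | Adaptive |
| This work | Quantum | $O(q\ln n\cdot\ln(2/\varepsilon)/\varepsilon)$ | Fixed |

*Table 1: Cost of estimating $Q$ under the conventions of [2].*

The proofs in [9, 2] combine an existence theorem for short schedules, a binary search for such a schedule, nondestructive amplitude estimation, and a mean estimator for variables of bounded relative variance [16]. The algorithm of [5] is faster than ours in $q$, and it adds nearly unbiased estimation to these tools. We use none of them. In particular, we bypass the short-schedule result [2, Theorem 3.4] and do not reprove it.

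Wang, Stilck França and Slezak [20] reduce the problem to a single mean estimation, even for quantum Hamiltonians. That result assumes state-preparation unitaries controlled on the temperature, and its bound is linear in $n\beta_{\max}$.

Several of our ingredients come from earlier work.

- Fixed schedules with geometrically growing steps appear in [3, 8]. Guo et al. [7], following an idea in [6], bound the variance of the whole classical product on such a schedule. Lemma 2.1 is a higher-moment counterpart of their bound.
- The exponential pointer is the warped phase transformation of Jin, Liu and Yu [13].
- Alternating pointer couplings with projections is the idea of protective measurement [1]. Annealing by successive projections is used in [18].
- The sum in Lemma 2.1 is the work in Jarzynski's identity [12]. Work is recorded in a pointer in [17], and a lower cutoff on work is used for thermal state preparation in [10].

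Our contribution is to combine these into a direct formula for $Q$. We have not found this argument in the literature.

## 2 Classical ingredients

### 2.1 Cooling schedule

For an integer $k\ge1$, the *schedule of order $k$* is defined by

$$
\ell=\lceil100kqL\rceil,\qquad r=(1+nb/q)^{1/\ell},\qquad \beta_i=\beta_{\min}+\frac qn\,(r^i-1)\quad(i\ge0).
$$

Thus $\beta_0=\beta_{\min}$ and $\beta_\ell=\beta_{\max}$. Indices above $\ell$ occur only in the analysis. Write $Z_i=Z(\beta_i)$, $\mu_i=\mu_{\beta_i}$ and $d_i=\beta_i-\beta_{i-1}$. Then $d_{i+1}=rd_i$, and $Z_i$ is nonincreasing because $H\ge0$.

We have $k\ln r\le1/(100q)$. Using $e^s-1\le2s$ for $s\in[0,1]$, and then $H\le n$, we get

$$
q(r^k-1)\le\frac1{50},\qquad Z_k\ge e^{-n(\beta_k-\beta_0)}Z_0\ge e^{-1/50}Z_0. \tag{1}
$$

Draw $x_i\sim\mu_i$ independently and put

$$
W=\sum_{i=1}^{\ell}d_iH(x_i).
$$

**Lemma 2.1 (Lower tail).** *If $Qe^m\le0.9$, then $\Pr[W<m]\le e^{-k/20}$.*

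*Proof.* The hypothesis gives $m\le q$, and we may assume $m>0$ because $W\ge0$. Let $t=r+r^2+\dots+r^k$, so that $\beta_i+td_i=\beta_{i+k}$ for every $i$. Since $\mathbb E_{x\sim\mu_\beta}[e^{-sH(x)}]=Z(\beta+s)/Z(\beta)$, the exponential moment telescopes:

$$
\mathbb E[e^{-tW}]=\prod_{i=1}^{\ell}\frac{Z_{i+k}}{Z_i}=\prod_{j=1}^{k}\frac{Z_{\ell+j}}{Z_j}\le\Big(\frac{Z_\ell}{Z_k}\Big)^k\le\big(e^{1/50}Q\big)^k .
$$

By (1) we also have $tm\le kr^km\le k(m+1/50)$. Markov's inequality and $0.9\le e^{-1/10}$ give

$$
\Pr[W<m]\le e^{tm}\,\mathbb E[e^{-tW}]\le\big(e^{1/25}Qe^m\big)^k\le e^{-k/20}.\qquad\square
$$

### 2.2 Classical algorithm

The same cancellation proves the classical theorem [2, Theorem 2.13]. The estimator and the bound below are essentially those of [7]. Section 3 does not use them.

**Theorem 2.2.** *For $\varepsilon\in(0,1)$, $O(qL/\varepsilon^2)$ Gibbs samples suffice to estimate $Q$ to relative error $\varepsilon$ with probability at least $4/5$.*

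*Proof.* Take the schedule of order $1$ and let $X=\exp\big(-\sum_{i=1}^\ell d_iH(x_{i-1})\big)$. Then $\mathbb E[X]=\prod_iZ_i/Z_{i-1}=Q$, and (1) gives

$$
\mathbb E[X^{1+r}]=\prod_{i=1}^\ell\frac{Z_{i+1}}{Z_{i-1}}=\frac{Z_\ell Z_{\ell+1}}{Z_0Z_1}\le e^{1/50}Q^2\le e^{1/25}Q^{1+r}.
$$

As $1+r\ge2$, Jensen's inequality yields $\operatorname{Var}(X/Q)\le e^{1/25}-1<1/5$. Average $\lceil\varepsilon^{-2}\rceil$ independent copies of $X$ and apply Chebyshev's inequality. $\square$

## 3 Quantum algorithm

### 3.1 Cooling with a pointer

Fix a schedule and a spacing $\eta>0$. The pointer has basis states $|y\rangle$ for $y\in\eta\mathbb Z$. We make it finite at the end of the proof of Theorem 3.3. With $c=1-e^{-\eta}$, summing a geometric series gives

$$
\sum_{y\in\eta\mathbb Z,\ y\le m}ce^y=e^{\eta\lfloor m/\eta\rfloor}\in[e^{m-\eta},e^m]. \tag{2}
$$

Hence $\phi(y)=\sqrt{ce^y}\,\mathbf 1[y\le0]$ defines a unit vector $|\phi\rangle$. Let $w_i(x)$ be $d_iH(x)$ rounded up to a multiple of $\eta$.

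> **Algorithm 1: One cooling pass**
>
> 1. Start with $|\mu_0\rangle|\phi\rangle$ and $\ell$ flag qubits set to $0$.
> 2. For $i=1,\dots,\ell$:
>    - apply $|x\rangle|y\rangle\mapsto|x\rangle|y+w_i(x)\rangle$;
>    - flip flag $i$ on the subspace where the first register is orthogonal to $|\mu_i\rangle$.
> 3. Measure the flags and the pointer. Output the pointer value $Y$ if all flags are $0$, and $Y=\infty$ otherwise.

Each flip consists of a Hadamard gate on the flag, $R_{\beta_i}$ controlled on the flag, and a second Hadamard gate. So step 2 is a unitary $U$ that uses $\ell$ reflections.

**Lemma 3.1 (Law of the pointer).** *For every real $m$,*

$$
e^{-(\ell+1)\eta}\,\Pr[W\ge m]^2\cdot Qe^m\;\le\;\Pr[Y\le m]\;\le\;Qe^m .
$$

*Proof.* On the branch where flag $i$ stays $0$, round $i$ acts as

$$
|\mu_{i-1}\rangle|y\rangle\;\longmapsto\;|\mu_i\rangle\sum_x\sqrt{\mu_{i-1}(x)\mu_i(x)}\;|y+w_i(x)\rangle .
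$$

The definition of the Gibbs distribution gives

$$
\sqrt{\mu_{i-1}(x)\mu_i(x)}=\sqrt{Z_i/Z_{i-1}}\;\mu_i(x)\,e^{d_iH(x)/2}.
$$

Compose the $\ell$ rounds. The factors $\sqrt{Z_i/Z_{i-1}}$ multiply to $\sqrt Q$, and the $\ell$ sums form an expectation over independent $x_i\sim\mu_i$. With $W'=\sum_iw_i(x_i)$, the final amplitude of $|\mu_\ell\rangle|y\rangle|0^\ell\rangle$ is therefore $\sqrt Q\,\mathbb E[e^{W/2}\phi(y-W')]$. Squaring it gives

$$
\Pr[Y=y]=Q\,ce^y\cdot\Big(\mathbb E\big[e^{(W-W')/2}\,\mathbf 1[W'\ge y]\big]\Big)^2 .
$$

Since $W\le W'\le W+\ell\eta$, for $y\le m$ the last expectation lies between $e^{-\ell\eta/2}\Pr[W\ge m]$ and $1$. Sum over $y\le m$ using (2). $\square$

### 3.2 Estimating the ratio

The main theorem uses one external result.

**Theorem 3.2 (Amplitude estimation [4, Theorem 12]).** *Let $|\psi\rangle$ be a unit vector, $\Pi$ an orthogonal projector and $\gamma\in(0,1)$. Given one copy of $|\psi\rangle$ and $O(1/\gamma)$ controlled applications of $2|\psi\rangle\langle\psi|-I$ and $I-2\Pi$, one can estimate $\langle\psi|\Pi|\psi\rangle$ to additive error $\gamma$ with probability at least $0.95$.*

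**Theorem 3.3 (Main theorem).** *Let $H:\Omega\to[0,n]$, $Q$, $q$ and $L$ be as in Section 1.1, and let $\varepsilon\in(0,1)$. Algorithm 2 uses two copies of $|\mu_{\beta_{\min}}\rangle$ and $O(qL\,\varepsilon^{-1}\ln(2/\varepsilon))$ controlled reflections $R_\beta$ with $\beta\in[\beta_{\min},\beta_{\max}]$. With probability at least $4/5$, its output satisfies*

$$
(1-\varepsilon)Q\le\widehat Q\le(1+\varepsilon)Q .
$$

> **Algorithm 2: Estimating $Q$**
>
> Set $\gamma=\varepsilon/200$. Use the schedule of order $k=\lceil20\ln(1/\gamma)\rceil$ and the spacing $\eta=\gamma/(\ell+1)$.
>
> 1. Run Algorithm 1 once and call its output $m$. Abort if $m=\infty$.
> 2. For this fixed $m$, use amplitude estimation to obtain an estimate $\hat p$ of $\Pr[Y\le m]$ with additive error $\gamma$.
> 3. Output $\widehat Q=e^{-m}\hat p$.

*Proof.* **Correctness.** We have $e^{-\gamma}(1-\gamma)^2\ge1-3\gamma$, so Lemmas 2.1 and 3.1 give

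$$
(1-3\gamma)\,Qe^m\le\Pr[Y\le m]\le Qe^m\qquad\text{whenever }Qe^m\le0.9. \tag{3}
$$

Apply (3) at the two points where $Qe^m$ equals $0.9$ and $0.01$. It follows that step 1 returns an $m$ with $0.01<Qe^m\le0.9$ with probability at least $0.9(1-3\gamma)-0.01>0.875$. For such an $m$, with probability at least $0.95$,

$$
\frac{|\widehat Q-Q|}{Q}=\frac{|\hat p-Qe^m|}{Qe^m}\le\frac{\gamma}{0.01}+3\gamma<\varepsilon .
$$

The success probability is thus at least $0.875\cdot0.95>0.83$.

**Cost.** Step 2 applies Theorem 3.2 to $|\psi\rangle=U|\mu_0\rangle|\phi\rangle|0^\ell\rangle$. The projector $\Pi$ selects the basis states with all flags $0$ and $y\le m$. To reflect about $|\psi\rangle$, apply $U^\dagger$, reflect about $|\mu_0\rangle|\phi\rangle|0^\ell\rangle$, and apply $U$. The middle operation is $R_{\beta_0}$ when the other registers are in the known state $|\phi\rangle|0^\ell\rangle$, and $-I$ on the orthogonal complement. Each iteration therefore costs $2\ell+1$ reflections, and the total is $O(\ell/\gamma)=O(qL\,\varepsilon^{-1}\ln(2/\varepsilon))$.

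**A finite pointer.** Restrict $|\phi\rangle$ to $-M<y\le0$, where $M/\eta$ is a power of two, and renormalize. The result is a product state in the binary digits of $-y/\eta$, so single-qubit rotations prepare it. By (2), it is within $2e^{-M/2}$ of $|\phi\rangle$. The state $|\phi\rangle$ enters only through two preparations and $O(1/\varepsilon)$ reflections. A suitable $M=\Theta(\ln(2/\varepsilon))$ thus changes the success probability by less than $0.001$. A cooling pass now keeps the pointer in $(-M,nb+1]$, so modular addition on $O(\ln((M+nb)/\eta))$ qubits prepares the same state. $\square$

**Corollary 3.4.** *Suppose each $\mu_\beta$, $\beta\in[\beta_{\min},\beta_{\max}]$, is the stationary distribution of a reversible ergodic Markov chain with spectral gap at least $\Delta$. Then the estimate of Theorem 3.3 can be obtained with $\tilde O(qL\,\varepsilon^{-1}\Delta^{-1/2})$ steps of the corresponding quantum walks.*

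*Proof.* For such a chain, $O(\Delta^{-1/2}\ln(1/\delta))$ controlled walk steps implement $R_\beta$ to error $\delta$, using fresh ancillas [15, Theorem 6]. Take $\delta=1/(1000T)$, where $T$ is the number of reflections in Theorem 3.3. The errors add, so the success probability stays above $4/5$. $\square$

## 4 Conclusion

The bound $\tilde O(q/\varepsilon)$ follows from two telescoping products. One puts $\sqrt Q$ into the amplitudes of the pointer. The other shows that the resulting formula stays accurate over a range of pointer values that carries most of the probability.

### 4.1 Open questions

1. The factor $\ln(2/\varepsilon)$ comes only from the order $k$ of the schedule. Can it be removed by an equally short argument?
2. Can a pointer be combined with an adaptive schedule to give a short proof of the sublinear bound in [5]?

## A Relaxing the conventions

**Large or infinite $\beta_{\max}$.** Suppose every nonzero value of $H$ is at least $1$, as for the integer Hamiltonians of [2]. Put $\beta'=\beta_{\min}+q+\ln(3/\varepsilon)$. If $\beta'<\beta_{\max}\le\infty$, then

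$$
0\le Z(\beta')-Z(\beta_{\max})\le\sum_{x:\,H(x)\ge1}e^{-\beta'H(x)}\le\frac\varepsilon3\,e^{-q}Z(\beta_{\min})\le\frac\varepsilon3\,Z(\beta_{\max}).
$$

Since $(1+\varepsilon/3)^2\le1+\varepsilon$, it suffices to apply Theorem 2.2 or 3.3 with endpoint $\beta'$ and accuracy $\varepsilon/3$. Then $L=O(\ln(2n)+\ln\ln(3/\varepsilon))$. The quantum cost remains within the explicit bound of [2] quoted in Section 1.2.1.

**No known bound on $Q$.** The statement of [2, Theorem 3.6] prints $q=\ln Q$, which is nonpositive, while the rest of that paper uses $q=\ln|\Omega|$. One could also read it as a bound in terms of the unknown quantity $q^*=\max\{1,\ln(1/Q)\}$. That version follows by doubling.

For $m=8,16,32,\dots$, run Algorithm 1 on a fresh copy of $|\mu_{\beta_{\min}}\rangle$. Use the guess $q=2m$ and the parameters of Algorithm 2 for $\gamma=1/200$. Stop as soon as $Y\le m$, and run Algorithm 2 with the current guess. Pointers are truncated as before, with errors summing to at most $0.001$ over these rounds.

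Lemma 3.1 does not require $Q\ge e^{-q}$. An invalid guess, meaning $Q<e^{-2m}$, is therefore accepted with probability at most $Qe^m<e^{-m}$. These probabilities sum to less than $0.001$.

Once $m\ge q^*$, the guess is valid, and by (3) each round stops with probability at least $0.88$. Since $2\cdot0.12<1$, the expected sum of all guesses is $O(q^*)$. The expected number of reflections is thus

$$
O\big(q^*\ln(2+nb)\,\varepsilon^{-1}\ln(2/\varepsilon)\big).
$$

By Markov's inequality, the cost exceeds $100$ times its expectation with probability at most $0.01$. Algorithm 2 succeeds with probability above $0.829$ on a valid guess, so the accuracy guarantee and the cost bound hold together with probability greater than $4/5$.
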